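# How much smoothing does the universal correlation need? Log-gases on an interval with a fixed analytic potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the log-gas of $N$ particles on an interval, with a fixed analytic potential and Jacobi endpoint factors, at any coupling $\beta>0$. The large-$N$ form of the unsmoothed truncated two-point correlation is obtained at distinct interior points, with explicit leading oscillatory terms. It follows that the universal formula of Brézin, Zee and Beenakker, as stated by Forrester with one argument averaged over a mean spacing, holds if and only if $\beta<2$. In that range no average is needed. For $\beta\ge2$, averaging over shrinking windows of position-independent lengths gives locally uniform convergence to the formula if and only if both lengths are much larger than $N^{-2/\beta}$. Averaging both arguments over one local spacing gives the formula for every $\beta$.

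## 1. Introduction

Let $N$ particles on $(-1,1)$ have probability density proportional to

$$\prod_{j=1}^N w(x_j)\prod_{i<j}|x_i-x_j|^\beta,\qquad w(x)=(1-x)^p(1+x)^qe^{-\beta V(x)}.\tag{1.1}$$

Throughout, $\beta>0$ and $p,q>-1$, and $V$ is real on $[-1,1]$ and holomorphic in a neighbourhood of it. None of these depends on $N$, so $N\to\infty$ is an infinite density limit of a one-component log-gas. Write $\rho^T_N(x,x')$ for the two-point correlation minus the product of the one-point densities.

Brézin and Zee [2] and Beenakker [3] found that, after smoothing, $\rho_N^T$ takes the potential-independent form

$$U(x,x')=-\frac{1}{\beta\pi^2(x-x')^2}\,\frac{1-xx'}{\sqrt{(1-x^2)(1-x'^2)}}.\tag{1.2}$$

Forrester [1] derived (1.2) from macroscopic electrostatics. He stated it with a definite smoothing, in one argument and over one mean spacing [1, eq. (1.4)]:

$$\lim_{N\to\infty}\frac N2\int_{x'}^{x'+2/N}\rho_N^T(x,t)\,dt=U(x,x'),\qquad x\ne x'.\tag{1.3}$$

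We ask how little smoothing is really required. Let $\rho^T_N[h,h'](x,x')$ be the mean of $\rho_N^T$ over $[x,x+h]\times[x',x'+h']$, where length zero means no average in that argument. "Locally uniformly" refers to the set of distinct $x,x'\in(-1,1)$.

**Theorem 1.** *For every weight in (1.1) the following hold.*

*(a) If $\beta<2$, then $\rho_N^T=U+O(N^{-c})$ locally uniformly, for some $c>0$. In particular (1.3) holds.*

*(b) If $\beta\ge2$, the limit in (1.3) does not exist for almost every $(x,x')$. For $\beta>2$ the sequence there oscillates with amplitude of order $N^{2-4/\beta}$.*

*(c) Let $\beta\ge2$, and let $h_N,h_N'\ge0$ tend to zero and be independent of $x,x'$. Then $\rho^T_N[h_N,h'_N]\to U$ locally uniformly if and only if $N^{2/\beta}\min(h_N,h_N')\to\infty$.*

*(d) For every $\beta>0$, $\rho^T_N[h,h']\to U$ locally uniformly when $h=\pi\sqrt{1-x^2}/N$ and $h'=\pi\sqrt{1-x'^2}/N$.*

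These statements follow from an asymptotic formula for the unsmoothed correlation. For $u,v\in(0,\pi)$ put

$$\nu=\frac2\beta,\qquad r_N(u,v)=\sin u\,\sin v\;\rho^T_N(\cos u,\cos v),\qquad R(u,v)=\left|\frac{\sin\frac{u+v}2}{\sin\frac{u-v}2}\right|.$$

Expand $B(u)=\log\big(w(\cos u)\sin^{1-\beta/2}u\big)=\sum_{l\ge0}B_l\cos lu$. Let $\tilde B(u)=\sum_{l\ge1}B_l\sin lu$, and define

$$A(u)=\frac N\pi\,\Gamma(1+\nu)\,(4N\sin u)^{-\nu}e^{i\nu\tilde B(u)}.$$

The leading amplitudes will be

$$\begin{gathered}a^*_{00}=\frac{\partial_u\partial_v\log R}{\beta\pi^2},\qquad a^*_{10}=-\frac{i\nu}\pi A(u)\,\partial_v\log R,\qquad a^*_{01}=-\frac{i\nu}\pi A(v)\,\partial_u\log R,\\ a^*_{11}=A(u)A(v)(R^{-2\nu}-1),\qquad a^*_{1,-1}=A(u)\overline{A(v)}(R^{2\nu}-1),\end{gathered}\tag{1.4}$$

with $a^*_{-n,-m}=\overline{a^*_{nm}}$. Since $\partial_v\log R=\sin u/(\cos v-\cos u)$, we have $a^*_{00}=\sin u\sin v\,U$. Finally let $e_0=0$, and $e_n=1-\nu n^2$ for $n\ne0$.

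**Theorem 2.** *Assume (1.1). Let $I_0,I_0'$ be disjoint closed intervals in $(0,\pi)$, and let $D>0$. There are an integer $K\ge1$ and smooth $N$-dependent functions $a_{nm}$ such that, uniformly on $I_0\times I_0'$,*

$$r_N(u,v)=\sum_{|n|,|m|\le K}a_{nm}(u,v)\,e^{2iN(nu+mv)}+O(N^{-D}).\tag{1.5}$$

*In every fixed $C^s$ norm, and for every $\varepsilon>0$,*

$$a_{nm}=O(N^{e_n+e_m+\varepsilon}),\qquad a_{nm}=a^*_{nm}+O(N^{e_n+e_m-c})\quad\text{if }|n|,|m|\le1,\tag{1.6}$$

*where $c>0$ depends only on $\beta$.*

When tested against smooth functions, (1.2) is well understood [4, 5], and there are mesoscopic versions [6]. Such results do not determine $\rho_N^T$ pointwise, where it is the difference of two quantities of order $N^2$. At $\beta=2$ the pointwise behaviour follows from orthogonal polynomial asymptotics, as in [2].

The form of (1.5) is the one suggested by Haldane's theory of quantum fluids [7]. For even $\beta$, oscillatory expansions have been extracted from exact integrals, for the two-point function in the bulk and on the circle [8, 1] and for the Hermite and Laguerre densities [9].

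For general $\beta$ the closest results concern translation-invariant systems without a potential. Decay bounds for the Sine$_\beta$ process are proved in [10, 11], and Fisher–Hartwig asymptotics for the circular ensemble in [13]. Assiotis [12] found the leading large-distance term of the Sine$_\beta$ pair correlation, with the transition at $\beta=2$ and the constant $\Gamma(1+\nu)^2$.

Theorem 2 treats macroscopic separations in an arbitrary analytic potential. It contains the terms $a_{10}$ and $a_{01}$, which translation invariance excludes. These terms are the reason that smoothing in one argument fails for $\beta\ge2$.

Section 2 collects estimates based on the matrix model of Killip and Nenciu [17, 18], Johansson's change of variables [4], and the complex translations of McBryan and Spencer [16]. Section 3 uses the fact that the powers $1$ and $-\beta/2$ of a characteristic polynomial obey second order differential equations. This is known for Selberg integrals [14], and in conformal field theory, where connection formulas are also used to compute constants [15]. We reduce the equations to a radial Coulomb problem whose charge is proportional to the frequency of the density oscillation. In Section 4 the attractive problem forces that frequency to be an integer, and the repulsive problem gives the amplitudes. Theorem 1 is deduced in Section 5.

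## 2. Counting function bounds and complex changes of variable

Write $x_j=\cos\phi_j$ with $0<\phi_j<\pi$, and set

$$\hat\rho(u)=\sum_j\delta(u-\phi_j),\qquad S(f)=\sum_jf(\phi_j),\qquad \tilde S(f)=S(f)-\frac N\pi\int_0^\pi f,$$

$$H=1+\sup_u\Big|\#\{j:\phi_j\le u\}-\frac{Nu}\pi\Big|.$$

Thus $|\tilde S(f)|\le H\|f'\|_{L^1}$. The characteristic polynomial is

$$P(z)=\prod_j2(\cos z-\cos\phi_j)=e^{-iNz}\Phi(z),\qquad \Phi(z)=\prod_j(1-e^{i(z-\phi_j)})(1-e^{i(z+\phi_j)}).$$

Fix open intervals $I\supset I_0$ and $I'\supset I_0'$ with disjoint closures in $(0,\pi)$. Covariances are bilinear, $N$ is large, and $O(N^{-\infty})$ means $O(N^{-D})$ for every $D$.

To move contours past a smooth cutoff $\chi$, we use its Taylor extension

$$\chi^{[y]}(u)=\sum_{a<M}\chi^{(a)}(u)\frac{(iy)^a}{a!},\qquad (\partial_u+i\partial_y)\chi^{[y]}=O(|y|^{M-1}).\tag{2.1}$$

By Green's theorem, moving a line of integration through a distance $y$ then costs $O(|y|^M)$ times the largest $L^1$ norm of the holomorphic factor on the intermediate lines. We may take $M$ as large as we wish.

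### 2.1 A priori bounds

**Lemma 1.** *We have $\mathbb P(H>t)\le N^Ce^{-ct^2/\log N}$. For real $s$, $\mathbb E|\Phi(z)|^s\le N^{C(s)}$ when $\operatorname{Im}z\ge1/N$. For $s>0$ the same holds when $\operatorname{Im}z\ge0$.*

*Proof.* First let $V=0$. By [17, Section 5], the points $e^{\pm i\phi_j}$ are distributed as the zeros of the Szegő polynomial with independent real Verblunsky coefficients $\alpha_0,\dots,\alpha_{2N-2}$ and $\alpha_{2N-1}=-1$. With $m=2N-k$, the density of $\alpha_k$ is proportional to $(1-\alpha)^{s_m-1}(1+\alpha)^{t_m-1}$, where $s_m,t_m$ are positive and equal to $\beta m/4+O(1)$. Hence $|\mathbb E\alpha_k|\le C/m$ and $\mathbb P(|\alpha_k|>t)\le Ce^{-cmt^2}$.

The Szegő recursion gives $\Phi(z)=\prod_k(1-\alpha_kb_k)$, where $|b_k|\le|e^{iz}|$ and $b_k$ depends only on $z,\alpha_0,\dots,\alpha_{k-1}$. For $m\ge m_0(s)$, Taylor expansion bounds the conditional mean of $|1-\alpha_kb_k|^s$ by $1+C/m$. Each of the other $m_0$ factors has modulus at most $2$, and at least $1/(2N)$ if $\operatorname{Im}z\ge1/N$. This proves the moment bounds.

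Next, $\arg(1-\alpha_kb_k)$ is bounded by $\pi|\alpha_k|/2$ and has conditional mean $O(1/m)$. Therefore, for all real $\lambda$,

$$\mathbb E\,e^{\lambda\operatorname{Im}\log\Phi(z)}\le e^{C(|\lambda|+\lambda^2)\log N}.$$

The boundary value of $\operatorname{Im}\log\Phi$ at $u$ is $Nu-\pi\#\{j:\phi_j<u\}$. A union bound over $u\in(\pi/N)\mathbb Z$ gives the tail of $H$, and also $\mathbb Ee^{\lambda H}\le N^{C(\lambda)}$.

For general $V$, the density relative to the case $V=0$ is proportional to $e^{-\beta\tilde S(V\circ\cos)}=e^{O(H)}$. After normalization its $L^2$ norm is at most $N^C$, so the Cauchy–Schwarz inequality transfers both bounds. ∎

In particular, for fixed $s,\delta>0$,

$$\mathbb E\big[H^s\exp(sN^{-\delta}H^2)\big]=O(\log^sN).\tag{2.2}$$

### 2.2 The change of variables

Fix $0<\delta<1/2$ and put $L=N^\delta$, $\eta=L/(2N)$. For $u\in I$ and $v\in I'$, let $d(\phi)=\eta+\operatorname{dist}(\phi,\{\pm u,\pm v\})$ on $\mathbb R/2\pi\mathbb Z$. Consider complex functions $\xi=\sum_{l\ge1}\xi_l\sin l\phi$ with

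$$|\xi^{(a)}|\le C(\log N)\,d^{-a},\qquad 0\le a\le3.\tag{2.3}$$

Let $T\phi=\phi+\xi(\phi)/N$ act on each particle. For real $\xi$, a change of variables gives

$$\mathbb E\Psi=\mathbb E[(\Psi\circ T)J_\xi],\tag{2.4}$$

where, with $\mu=\sum_j(\delta_{\phi_j}+\delta_{-\phi_j})$,

$$\log J_\xi=\frac\beta4\iint\log\frac{\sin\frac{Ty-Ty'}2}{\sin\frac{y-y'}2}\,d\mu\,d\mu+\Big(1-\frac\beta2\Big)S(\log T')+S(B\circ T-B).\tag{2.5}$$

Every ratio here is close to $1$, so (2.5) also defines $J_\xi$ for complex $\xi$. If $\Psi$ is holomorphic for $|\operatorname{Im}\phi_j|<\eta/2$, then (2.4) remains true. To see this, apply it to $\operatorname{Re}\xi+s\operatorname{Im}\xi$ and continue analytically from real $s$ to $s=i$.

**Lemma 2.** *Under (2.3), with $\xi^c=\sum\xi_l\cos l\phi$,*

$$\log J_\xi=\beta S(\xi^c)-\frac\beta4\sum l\xi_l^2-\frac12\sum lB_l\xi_l+O(N^{-\delta/2}H^2).$$

*Proof.* Write $d=d(y)$, $d'=d(y')$ and $\Lambda=\log N$. The kernel in (2.5) equals

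$$\frac{K_1}N-\frac{K_2}{2N^2}+O\Big(\frac{\Lambda^3}{N^3(d+d')^3}\Big),$$

where

$$K_1=\frac{\xi(y)-\xi(y')}{2\tan\frac{y-y'}2},\qquad K_2=\frac{(\xi(y)-\xi(y'))^2}{4\sin^2\frac{y-y'}2}.$$

For $a,b\le1$ and $r=1,2$,

$$|\partial_y^a\partial_{y'}^bK_r|\le C\Lambda^rd^{-a}d'^{-b}(d+d')^{-r}.$$

Indeed, if the distance from $y$ to $y'$ is less than $\max(d,d')/2$, write the difference of $\xi$ as an integral of $\xi'$. Otherwise differentiate directly.

Now $d\mu=(N/\pi)dy+dh$ with $h$ periodic and $|h|\le H$. Integrate by parts in each $dh$, using $\int d^{-1}\le C\Lambda$ and $\int d^{-2}\le C/\eta$. The $dh\,dh$ part of $K_1/N$, all parts of $K_2/N^2$ containing $dh$, and the cubic remainder are then $O(\Lambda^CH^2/(N\eta))$. The other parts are evaluated by the Fourier identities

$$\int_0^{2\pi}K_1\,dy'=\pi\xi^c(y),\qquad \iint K_2\,dy\,dy'=2\pi^2\sum l\xi_l^2.$$

They give the first two terms of the lemma.

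Since $\int_0^\pi\xi'=0$, the term $S(\log T')$ obeys the same error bound. Finally, the simple poles of $B'$ at $0$ and $\pi$ are cancelled by the zeros of $\xi$. So, within that error, $S(B\circ T-B)$ equals $\pi^{-1}\int_0^\pi B'\xi=-\frac12\sum lB_l\xi_l$. ∎

### 2.3 Gaussian averages

**Lemma 3.** *Let $f=\sum_{l\ge1}f_l\cos l\phi$ be holomorphic for $|\operatorname{Im}\phi|<\eta/2$ and obey (2.3) there, with $d=d(\operatorname{Re}\phi)$. Suppose $\xi=-\beta^{-1}\sum f_l\sin l\phi$ obeys (2.3). If $G$ is holomorphic for $|\operatorname{Im}\phi_j|<\eta/2$, then*

$$\mathbb E[e^{S(f)}G]=e^{Q(f)}\,\mathbb E\big[(G\circ T)\,e^{O(N^{-\delta/2}H^2)}\big],$$

*where $Q(f)=\frac1{4\beta}\sum lf_l^2+\frac1{2\beta}\sum lB_lf_l$.*

*Proof.* Taylor expansion gives $S(f)\circ T=S(f)+\pi^{-1}\int_0^\pi f'\xi+O(N^{-\delta/2}H)$, and the integral term equals $\frac1{2\beta}\sum lf_l^2$. Apply (2.4) and Lemma 2. The terms $S(f)$ cancel. ∎

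A fixed smooth test function $\chi$ on $I$ or $I'$ can be used in this lemma after truncating its cosine series at degree $\sqrt N$. The truncation changes $S(\chi)$ by $O(N^{-\infty})$ and has bounded derivatives in the strip. We do this without further comment. Then

$$\tilde S(\chi)\circ T=\tilde S(\chi)+\frac1{2\beta}\sum lf_l\chi_l+O(N^{-1/2}H).\tag{2.6}$$

The main example is the smoothed phase

$$\Omega(u)=\frac{\overline{\Phi(u+i\eta)}}{\Phi(u+i\eta)}=e^{S(f)},\qquad f_l=\frac{4i}le^{-l\eta}\sin lu.$$

Here $f$ and $\xi$ are combinations of the functions $\log(1-e^{i(\pm u\pm\phi)-\eta})$, so the hypotheses hold. Recall that $\sum l^{-1}\sin lu\sin lv=\frac12\log R$. For $|n|,|m|\le1$, $\chi_1\in C_c^\infty(I)$ and $\chi_2\in C_c^\infty(I')$, Lemma 3 together with (2.2) and (2.6) gives

$$\mathbb E[\Omega(u)^n\Omega(v)^m]=\Big(\frac\eta{\sin u}\Big)^{\nu n^2}\Big(\frac\eta{\sin v}\Big)^{\nu m^2}R^{-2\nu nm}e^{i\nu(n\tilde B(u)+m\tilde B(v))}\big(1+O(N^{-\delta/3})\big),\tag{2.7}$$

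$$\operatorname{Cov}(\Omega(u),S(\chi_2))=\mathbb E\Omega(u)\Big(\frac{i\nu}\pi\int\chi_2\,\partial_v\log R\,dv+O(N^{-\delta/3})\Big),\tag{2.8}$$

$$\operatorname{Cov}(S(\chi_1),S(\chi_2))=\iint\chi_1\chi_2\,a^*_{00}\,du\,dv+O(N^{-\delta/3}).\tag{2.9}$$

For (2.9), take $f=t(\chi_1-\pi^{-1}\int\chi_1)$ and use Cauchy's formula on $|t|=1$.

### 2.4 Decay with frequency

For real $k$ write $S_k(\chi)=S(\chi e^{-2ikN\phi})$ and $|k|_K=\min(|k|,K)$.

**Lemma 4.** *Fix $K,\varepsilon>0$ and $\chi_1,\chi_2$ as above. Let $\Xi$ depend only on the particles in $I'$, with $|\Xi|\le H$. Uniformly in $k,k'$,*

$$\mathbb E[S_k(\chi_1)S_{k'}(\chi_2)]=O\big(N^{2-\nu|k|_K^2-\nu|k'|_K^2+\varepsilon}\big),\qquad \mathbb E[S_k(\chi_1)\Xi]=O\big(N^{1-\nu|k|_K^2+\varepsilon}\big).$$

*Also, $\chi_1\chi_2r_N$ is smooth, and its derivatives of order at most four have $L^1$ norm $O(N^C)$.*

*Proof.* Let $\chi_0$ be a cutoff equal to $1$ near $0$, with small support. Extend oddly the function

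$$\xi_u(\phi)=\chi_0(\phi-u)\,\frac{\log((\phi-u)^2+\eta^2)}{\log\eta^2}.$$

Then $\xi_u(u)=1$ and $\xi_u'(u)=0$. The function $\xi_u\log(1/\eta)$ differs from $2\sum l^{-1}e^{-l\eta}\sin lu\sin l\phi$ by a function bounded in $C^1$. Hence, for $\xi=(s\xi_u+s'\xi_v)\log N$ with bounded complex $s,s'$, condition (2.3) holds and

$$\sum l\xi_l^2=\frac{2(s^2+s'^2)+o(1)}{1-\delta}\log N.$$

Let $\rho_2$ be the two-point function of the angles, and put $\tau=N^{-1}\log N$. For real $s,s'$, changing variables in the other $N-2$ particles gives

$$\rho_2(u+s\tau,v+s'\tau)=\rho_2(u,v)\,\mathbb E[J_\xi\mid\phi_1=u,\phi_2=v].$$

The right side continues $\rho_2$ holomorphically in $s,s'$. For imaginary $s,s'$, the terms of Lemma 2 that are linear in $\xi$ are imaginary. Integrate over $u,v$ to remove the conditioning, use (2.2), and take $\delta$ small. For bounded real $s,s'$ this gives

$$\iint_{I\times I'}|\rho_2(u+is\tau,v+is'\tau)|\,du\,dv\le CN^{2+(s^2+s'^2)/\nu+\varepsilon}.$$

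Now move the contours, by (2.1), to $s=-\nu|k|_K\operatorname{sgn}k$ and the corresponding $s'$. The factor $e^{-2ikN\phi}$ has modulus $N^{2ks}$ there, and the first bound follows.

The second bound is proved in the same way using $\xi_u$ alone, which leaves $\Xi$ unchanged. Cauchy's formula on circles of radius $1/N$ gives the derivative bounds. ∎

## 3. Reduction to a radial Coulomb equation

From now on $\delta=1/(2+\nu)$, so that $L^{2+\nu}=N$. Let $\kappa=1$ or $\kappa=-\beta/2$. For $u\in I$ and $\sigma=Nt\ge0$ put

$$z_0=u+\frac iN,\qquad z=z_0-\frac{it}\kappa,\qquad Y(u,\sigma)=\Big(\frac{P(z)}{P(z_0)}\Big)^\kappa,\qquad Y(u,0)=1.$$

Write $Z=\cos z$ and $Z_0=\cos z_0$. Fix a conjugation-invariant neighbourhood $\mathcal U$ of $[-1,1]$ in which $V$ is holomorphic. Choose $t_0$ so small that, for $t\le t_0$, $Z$ stays in a compact subset of $\mathcal U$ and away from $\cos\overline{I'}$.

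### 3.1 Observables

We need a class of functions of the particles that is preserved by integration by parts. Choose one of the following families of random distributions $W(v)$ on $I'$.

1. $W=e^{-2ik'Nv}\hat\rho(v)$, where $k'=k'_N$ is a bounded real sequence.
2. $W=1$ and $W=\hat\rho(v)-N/\pi$.
3. $W=e^{-2imNv}N^{-a-b}\partial_{z_1}^a\partial_{z_2}^b\big(P(z_1)/P(z_2)\big)$ for $a,b\ge0$, evaluated at $z_2=\bar z_1=v+im\eta$, with $m=\pm1$ fixed. For $a=b=0$ this is $\Omega(v)^m$.

An *observable* of the chosen family is a finite sum of expressions

$$G(u,t)=N^{-r}\sum_{j_1,\dots,j_r}\int g(u,t,v;x_{j_1},\dots,x_{j_r})\,W(v)\,dv,\qquad r\ge0.$$

Here $g$ is smooth, compactly supported in $I\times[0,t_0)\times I'$, and holomorphic in its last $r$ arguments on $\mathcal U^r$. It may depend on $N$, provided its support stays in a fixed compact set and each derivative is bounded uniformly in $N$, locally uniformly on $\mathcal U^r$.

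Every observable has $L^2(\mathbb P)$ norm at most $C_GN^C$, with an exponent $C$ that does not depend on $G$. For family 3 this follows from Lemma 1 and Cauchy's formula on circles of radius $1/N$.

Let $s_a=\sum_j(Z-x_j)^{-a}$, and introduce the vector field

$$X=\sum_jb(x_j)\frac\partial{\partial x_j},\qquad b(x)=\frac{1-x^2}{Z-x}=\frac{1-Z^2}{Z-x}+Z+x.$$

Partial fractions give, for $Z'=\cos z'\ne Z$,

$$\begin{aligned}X\log P(z')&=-b(Z')\,\partial_{Z'}\log P(z')+\frac{1-Z^2}{Z-Z'}s_1+N,\\ X\log P(z)&=-(1-Z^2)s_2-2Zs_1+N.\end{aligned}\tag{3.1}$$

For holomorphic $f$ we also have

$$\sum_j\frac{f(x_j)}{Z-x_j}=f(Z)s_1-\sum_j\frac{f(Z)-f(x_j)}{Z-x_j}.\tag{3.2}$$

It follows that for every observable $G$ there are observables $G',G''$ of the same family with

$$XG=NG'+s_1G''.\tag{3.3}$$

Indeed, the action of $X$ on the arguments $x_{j_i}$ is covered by (3.2). On $I'$ the vector field is smooth, which covers families 1 and 2. For family 3, use the first line of (3.1) and differentiate in $z_1,z_2$.

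### 3.2 The equation

Let $k=k_N$ be a bounded real sequence with $|k|\ge N^{\varepsilon-1}$ for some $\varepsilon>0$. Define

$$F_G(\sigma)=\int e^{-2ikNz_0}\,\mathbb E\big[(Y(u,\sigma)-e^{-\sigma})\,G(u,\sigma/N)\big]\,du.$$

This is a smooth function of compact support on $[0,\infty)$, and $F_G(0)=0$.

**Lemma 5.** *For each observable $G$ there are observables $G_1,G_2,G_3$ of the same family such that*

$$-F_G''+F_G+\frac{2k\kappa\nu}\sigma F_G=\frac1N\Big(F_{G_1}'+F_{G_2}+\frac{F_{G_3}}\sigma\Big)+O(N^{-\infty})e^{-\sigma}.\tag{3.4}$$

*Proof.* We may assume that $z$ is not real; the remaining value of $\sigma$ follows by continuity. The function $\omega=(1-x^2)w'/w$ is holomorphic in $\mathcal U$. The divergence of $X$ with respect to (1.1) is

$$\operatorname{div}X=(1-Z^2)\Big[\frac\beta2s_1^2+\Big(1-\frac\beta2\Big)s_2\Big]+\frac\beta2N^2+\Big(1-\frac\beta2\Big)N+\sum_j\frac{\omega(x_j)}{Z-x_j}.$$

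There are no boundary terms in an integration by parts, because $\beta>0$ and $(1-x^2)w$ vanishes at $\pm1$. Hence

$$\mathbb E\big[G\,(X+\operatorname{div}X)Y+Y\,XG\big]=0.\tag{3.5}$$

We have $\partial_ZY=\kappa s_1Y$ and $\partial_Z^2Y=(\kappa^2s_1^2-\kappa s_2)Y$. Both of our values of $\kappa$ satisfy $1-\beta/2-\kappa=-\beta/(2\kappa)$. So (3.1) and (3.2) give

$$\begin{aligned}(X+\operatorname{div}X)Y={}&\frac\beta{2\kappa^2}(1-Z^2)\partial_Z^2Y-\frac{(1-Z^2)\partial_ZY+(1-Z_0^2)\partial_{Z_0}Y}{Z-Z_0}+\frac\beta2N^2Y\\&+\Big(\frac{\omega(Z)}\kappa-2Z\Big)\partial_ZY+\sum_j\Big(1-\frac\beta2-\frac{\omega(Z)-\omega(x_j)}{Z-x_j}\Big)Y.\end{aligned}$$

Pass to the variables $u,\sigma$, using

$$(1-Z^2)\partial_Z^2=\partial_z^2-\cot z\,\partial_z,\qquad \partial_z=i\kappa N\partial_\sigma,\qquad \partial_z+\partial_{z_0}=\partial_u.$$

The term with denominator $Z-Z_0$ becomes $-(z-z_0)^{-1}\partial_uY$, plus $\partial_zY$ and $\partial_uY$ multiplied by smooth functions of $(u,t)$. Thus

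$$\frac{\nu}{N^2}(X+\operatorname{div}X)Y=\Big(-\partial_\sigma^2+1-\frac{i\kappa\nu}{N\sigma}\partial_u\Big)Y+\frac1N\Big(c_1\partial_\sigma+\frac{c_2}N\partial_u+c_3\Big)Y,\tag{3.6}$$

where multiplication by each $c_i$ preserves observables. By (3.3), $N^{-2}Y\,XG$ is $N^{-1}$ times a combination of $Y$ and $\partial_\sigma Y$ with observable coefficients.

Multiply (3.5) by $e^{-2ikNz_0}$ and integrate over $u$. We may replace $Y$ by $Y-e^{-\sigma}$, for two reasons. The first operator in (3.6) annihilates $e^{-\sigma}$. And, by repeated integration by parts, every observable satisfies

$$\int e^{-2ikNu}\,\mathbb EG\,du=O(N^{-\infty}).\tag{3.7}$$

Finally, integrate $\partial_u$ by parts and move $\partial_\sigma$ outside the expectation. A derivative $\partial_u$ that falls on the exponential produces the factor $2ikN$. Each derivative that falls on $G$ comes with an extra factor $1/N$. This is (3.4). ∎

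## 4. Frequencies and amplitudes of the oscillations

Our objective is to compute

$$\langle G\rangle_k=\mathbb E\int e^{-2ikNu}\hat\rho(u)\,G(u,0)\,du.$$

The function $P'/P$ has residue $1$ at each $\phi_j$. By (2.1) and Green's theorem, up to an arbitrary negative power of $N$,

$$\langle G\rangle_k=\frac1{2\pi i}\,\mathbb E\int\Big(G^{[-1/N]}e^{-2ikN\bar z_0}\frac{P'}P(\bar z_0)-G^{[1/N]}e^{-2ikNz_0}\frac{P'}P(z_0)\Big)du.\tag{4.1}$$

For either value of $\kappa$ we have $\partial_\sigma Y(u,0)=-iN^{-1}P'(z_0)/P(z_0)$. By (3.7), the contribution of the line through $z_0$ is therefore

$$-\frac N{2\pi}F'_{G^{[1/N]}}(0)+O(N^{-\infty}).\tag{4.2}$$

The contribution of the other line is the complex conjugate of such an expression, with $k$, $k'$ and $m$ replaced by their negatives.

### 4.1 The attractive problem

**Proposition 6.** *Let $k$ be bounded and at distance at least $N^{\varepsilon-1}$ from $\{0,1,2,\dots\}$. Then $F_G'(0)=O(N^{-\infty})$ for every observable. Consequently $\langle G\rangle_k=O(N^{-\infty})$ when $k$ is bounded and $\operatorname{dist}(k,\mathbb Z)\ge N^{\varepsilon-1}$.*

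*Proof.* Take $\kappa=-\beta/2$. The operator in (3.4) is then $-\partial_\sigma^2+1-2k/\sigma$.

The Laguerre functions $\sigma e^{-\sigma}L^{(1)}_{n-1}(2\sigma)$, $n\ge1$, solve $-y''+y=2ny/\sigma$. They form an orthogonal basis of $L^2(d\sigma/\sigma)$, and hence of the Sobolev space $H_0^1(0,\infty)$. In this basis, normalized in $H_0^1$, the form of our operator is diagonal with entries $1-k/n$. Its inverse from $H^{-1}$ to $H_0^1$ thus has norm $O(N^{1-\varepsilon})$.

By Hardy's inequality, $\|F/\sigma\|_{H^{-1}}\le2\|F\|_{L^2}$. So (3.4) gives

$$\|F_G\|_{H^1}\le CN^{-\varepsilon}\sum_{i=1}^3\|F_{G_i}\|_{L^2}+O(N^{-\infty}).$$

Here $|Y|\le1$, because $|P(u+iy)|$ increases with $y>0$. Hence $\|F_G\|_{L^2}\le C_GN^C$, with $C$ independent of $G$. Iterating the last display any fixed number of times shows that $\|F_G\|_{H^1}=O(N^{-\infty})$.

Equation (3.4) and Hardy's inequality now give the same bound for $\|F_G''\|_{L^2}$, and so for $F_G'(0)$. The last assertion follows from (4.1) and (4.2). ∎

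Since $k$ and $k'$ were arbitrary sequences, these estimates are uniform in them.

### 4.2 The repulsive problem

Define

$$[G]=\mathbb E\int\Omega(u)\,G(u,0)\,du,\qquad \gamma_N=\frac N\pi\,\Gamma(1+\nu)(2L)^{-\nu}.$$

The next result says that the first harmonic of the density can be replaced by $-\gamma_N\Omega$.

**Proposition 7.** *Suppose that $[G]=O(M_N)$ for every observable of a given family, where $M_N\ge N^{-C}$. Then, for every such observable,*

$$\langle G\rangle_1=-\gamma_N\big([G]+O(M_N/L)\big).$$

*Proof.* By Proposition 6 with $k=-1$, only the line through $z_0$ contributes to (4.1). To evaluate (4.2), take $k=\kappa=1$ and use the norm

$$\|F\|=\sup_{0\le\sigma\le L}e^{-\sigma}\big(|F(\sigma)|+|F'(\sigma)|\big).$$

Since $|P(u\pm iy)|=e^{Ny}|\Phi(u+iy)|$ for $y\ge0$, Lemma 1 and Cauchy's formula give $\|F_G\|\le C_GN^C$.

We first find $F_G(L)$. At $\sigma=L$ its integrand contains $e^{-2iNz_0}P(z_0-2i\eta)/P(z_0)$. This is holomorphic for $1/N\le\operatorname{Im}z_0\le\eta$, with $L^2(\mathbb P)$ norm at most $e^LN^C$. At $z_0=u+i\eta$ it equals $e^L\Omega(u)$. Move the contour there by (2.1). The resulting amplitude differs from $G(u,0)$ by $L/N$ times an observable. As $L/N\le1/L$,

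$$e^{-L}F_G(L)=[G]+O(M_N/L).\tag{4.3}$$

The hom*geneous equation $y''=(1+2\nu/\sigma)y$ is Whittaker's equation. Its regular solution has $y_1(0)=0$, $y_1'(0)=1$, and

$$y_1(\sigma)=\sigma e^{-\sigma}{}_1F_1(1+\nu;2;2\sigma)=\frac{(2\sigma)^\nu e^\sigma}{2\Gamma(1+\nu)}\big(1+O(1/\sigma)\big)\quad(\sigma\to\infty).\tag{4.4}$$

Also $y_1'\le C(1+\sigma)^\nu e^\sigma$. The decaying solution with $y_2(0)=1$ satisfies $0<y_2\le e^{-\sigma}$ and $|y_2'|\le C(1+1/\sigma)e^{-\sigma}$. The Wronskian $y_1'y_2-y_1y_2'$ equals $1$.

Let $f$ denote the right side of (3.4). Variation of constants gives

$$F_G=F_G'(0)\,y_1-y_1\int_0^\sigma y_2f+y_2\int_0^\sigma y_1f.$$

Because $F_{G_3}(0)=0$, we have $|f|\le CN^{-1}e^\sigma\sum_i\|F_{G_i}\|+O(N^{-\infty})$. Using $L^{1+\nu}/N=1/L$, we obtain

$$\|F_G-F_G'(0)y_1\|\le\frac CL\sum_i\|F_{G_i}\|+O(N^{-\infty}).\tag{4.5}$$

By (4.4), $\|y_1\|\le Ce^{-L}y_1(L)$. Evaluating (4.5) at $\sigma=L$ and using (4.3) therefore yields

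$$\|F_G\|\le CM_N+\frac CL\sum_i\|F_{G_i}\|.$$

Iteration from the polynomial bound gives $\|F_G\|=O(M_N)$ for every observable. Returning to (4.5) and (4.3),

$$F_G'(0)\,e^{-L}y_1(L)=[G]+O(M_N/L).$$

Apply this to $G^{[1/N]}$, which differs from $G$ by $1/N$ times an observable. Then use (4.2) and (4.4). ∎

### 4.3 The amplitudes

Observe that $A(u)=\gamma_N(\eta/\sin u)^\nu e^{i\nu\tilde B(u)}$. We apply Proposition 7 to each family in turn.

*Family 2.* Here $|G\circ T|\le C(H+\log N)$, so by Lemma 3 we may take $M_N=\eta^\nu\log N$. Then (2.7) and (2.8) give

$$\mathbb ES_1(\chi_1)=-\int\chi_1A\,du+O(N^{e_1-\delta/3}),\tag{4.6}$$

$$\operatorname{Cov}(S_1(\chi_1),S(\chi_2))=\iint\chi_1\chi_2\,a^*_{10}\,du\,dv+O(N^{e_1-\delta/3}).$$

*Family 3.* By Cauchy's formula, $W$ is an average of bounded multiples of the expressions obtained from $\Omega(v)^m$ by moving its two evaluation points through a distance $1/N$. Such a move changes $f_l$ by $O(N^{-1}e^{-l\eta/2})$ and preserves the hypotheses of Lemma 3. It changes $Q(f)$ by $O(1/L)$. The other factors in $G$ are holomorphic and bounded. So we may take $M_N=\eta^{2\nu}$.

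*Family 1, with $k'=m=\pm1$.* Now $[G]$ contains $\Omega(u)$ and $e^{-2imNv}\hat\rho(v)$. Exchange the roles of $I$ and $I'$, and take complex conjugates if $m=-1$. Then $[G]$ becomes $\langle\,\cdot\,\rangle_1$ of an observable of family 3. By the case just treated, $e^{-2imNv}\hat\rho(v)$ may be replaced by $-\gamma_N\Omega(v)^m$, with error $O(\gamma_N\eta^{2\nu}/L)$. In particular we may take $M_N=\gamma_N\eta^{2\nu}$. A second use of Proposition 7 gives

$$\mathbb E[S_1(\chi_1)S_m(\chi_2)]=\gamma_N^2\Big(\iint\chi_1\chi_2\,\mathbb E[\Omega(u)\Omega(v)^m]\,du\,dv+O(\eta^{2\nu}/L)\Big).$$

Insert (2.7) and subtract the product of the means (4.6). Together with (2.9), conjugation and symmetry, this proves that for $|n|,|m|\le1$,

$$\operatorname{Cov}(S_n(\chi_1),S_m(\chi_2))=\iint\chi_1\chi_2\,a^*_{nm}\,du\,dv+O(N^{e_n+e_m-\delta/3}).\tag{4.7}$$

The error in (4.7) is bilinear in $\chi_1,\chi_2$. By the Banach–Steinhaus theorem, for fixed compact supports its implied constant is at most $C\|\chi_1\|_{C^r}\|\chi_2\|_{C^r}$ for some finite $r$.

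### 4.4 Proof of Theorem 2

Choose $\chi_1=1$ near $I_0$ and $\chi_2=1$ near $I_0'$, and set $\mathcal C(k,k')=\operatorname{Cov}(S_k(\chi_1),S_{k'}(\chi_2))$. The supports are disjoint, so Fourier inversion reads

$$\chi_1(u)\chi_2(v)\,r_N(u,v)=\frac1{4\pi^2}\sum_{k,k'\in\mathbb Z/(2N)}\mathcal C(k,k')\,e^{2iN(ku+k'v)}.$$

By the derivative bound in Lemma 4, the terms with $|k|+|k'|>N^{C'}$ sum to $O(N^{-D})$ for a suitable $C'=C'(D)$. Every other term with $\max(|k|,|k'|)\ge K$ is $O(N^{3-\nu K^2})$. For $K$ large these also sum to $O(N^{-D})$. This gives (1.5) with

$$a_{nm}(u,v)=\frac1{4\pi^2}\sum_{-N\le l,l'<N}\mathcal C\Big(n+\frac l{2N},\,m+\frac{l'}{2N}\Big)e^{i(lu+l'v)}.$$

By Proposition 6, for any $\varepsilon>0$ the terms with $\max(|l|,|l'|)>N^\varepsilon$ contribute $O(N^{-\infty})$ in each $C^s$ norm.

Each remaining coefficient is $O(N^{e_n+e_m+3\varepsilon})$. When $nm\neq0$, this is Lemma 4. When exactly one index vanishes, use its second bound, with $\Xi$ the corresponding centred statistic divided by $CN^\varepsilon$. When both vanish, use (2.2). This proves the first part of (1.6).

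For $|n|,|m|\le1$, apply (4.7) to $\chi_1e^{-ilu}$ and $\chi_2e^{-il'v}$. The Fourier coefficients of $N^{-e_n-e_m}\chi_1\chi_2a^*_{nm}$ do not depend on $N$ and decay rapidly. Therefore

$$\|a_{nm}-\chi_1\chi_2a^*_{nm}\|_{C^s}=O\big(N^{e_n+e_m-\delta/3+(2r+s+2)\varepsilon}\big).$$

Taking $\varepsilon$ small gives the second part of (1.6) with $c=\delta/4$. ∎

## 5. The effect of smoothing

We now prove Theorem 1. Take $D=1$ in Theorem 2.

**(a)** If $\beta<2$, then $e_n<0$ for all $n\ne0$. Every term of (1.5) other than $a_{00}$ decays as a power of $N$.

**(b)** Put $x=\cos u$ and $x'=\cos v$. The window in (1.3) has angular length $2/(N\sin v)+O(N^{-2})$. To leading order, averaging multiplies the terms with $m=\pm1$ by

$$e^{\mp2i/\sin v}\,\frac{\sin(2/\sin v)}{2/\sin v},$$

which vanishes for only countably many $v$. For every other $v$, (1.6) shows that the average in (1.3) equals

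$$U+N^{2-2\nu}\big(\mathcal T(2Nu,2Nv)+o(1)\big).$$

Here $\mathcal T$ is a real trigonometric polynomial with mean zero, whose coefficients depend on $u,v$ but not on $N$. It is nonzero because $R>1$. For almost every $(u,v)$ the sequence $(2Nu,2Nv)$ is dense in the torus. This proves (b).

**(c)** Write $h=h_N$ and $h'=h_N'$. For $n\neq0$, integration by parts shows that averaging in $x$ gains a factor $O(1/(Nh))$. The same holds in $x'$ for $m\ne0$. Thus an index $n=\pm1$ contributes a factor $O(N^{-\nu}/h)$, and an index with $|n|\ge2$ contributes $O(N^{-4\nu+\varepsilon}/h)$. This proves sufficiency.

For necessity, suppose by symmetry that $N^\nu h$ is bounded along a subsequence. On it,

$$\lambda_N=N^{1-\nu}\min\{1,(Nh)^{-1}\}$$

is bounded away from zero. Integrate $\rho_N^T[h,h']-U$ in $x'$ against a fixed smooth, nonnegative, nonzero function supported inside $\cos I_0'$. The $x'$-window can be transferred to this function. By (1.6) and integration by parts, the terms with $m\ne0$ then contribute $O(N^{-\infty})$. The term $(0,0)$ cancels $U$ up to $o(1)$, and the terms with $|n|\ge2$ contribute $o(\lambda_N)$.

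Let $u_h=\arccos(\cos u+h)$. The remaining terms $(\pm1,0)$ contribute

$$2\operatorname{Re}\Big[N^{1-\nu}b_N(u)\,\frac{1-e^{-2iN(u-u_h)}}{2iNh}\,e^{2iNu}\Big]+O(N^{-\nu}),\tag{5.1}$$

interpreted by continuity if $h=0$. Here $b_N$ converges in $C^1$ to a function without zeros, because $\partial_v\log R$ has constant sign on $I_0\times I_0'$.

Now $u-u_h=h(1/\sin u+O(h))$, and $1/\sin u$ is not constant on any interval. So on a fixed interval inside $I_0$,

$$\sup_u|\sin N(u-u_h)|\ge c\min(1,Nh).$$

The coefficient of $e^{2iNu}$ in (5.1) therefore has modulus at least $c\lambda_N$ at some point. It changes by only $O(N^{-\nu})$ when $u$ moves through $\pi/N$, while $e^{2iNu}$ makes a full turn. Hence (5.1) has supremum at least $c\lambda_N$, and locally uniform convergence fails.

**(d)** Both windows now have angular length $\pi/N+O(N^{-2})$. For $n\ne0$, the mean of $a(u)e^{2iNnu}$ over such a window is $O(N^{-1}\|a\|_{C^1})$. Apply this in each variable with a nonzero index. The term $(n,m)\ne(0,0)$ is reduced to $O(N^{-\nu(n^2+m^2)+\varepsilon})$, which tends to zero for every $\beta$. ∎

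The amplitudes (1.4) can be checked against an exact result. Take $\beta=2$, $V=0$ and $p=q=-1/2$, and write $s_\pm=\sin\frac{u\pm v}2$. The Chebyshev kernel gives

$$r_N(u,v)=-\frac1{4\pi^2}\left(\frac{\sin\big((N-\frac12)(u-v)\big)}{s_-}+\frac{\sin\big((N-\frac12)(u+v)\big)}{s_+}\right)^2.$$

In this case $\tilde B(u)=\pi/2-u$ and $A(u)=ie^{-iu}/(4\pi\sin u)$. Expanding the square, and using $s_+^2-s_-^2=\sin u\sin v$, gives exactly the nine terms with amplitudes (1.4).

For general $\beta$, let $v\to u$ in $a^*_{1,-1}$ and put $r=N|u-v|/\pi$. Relative to the squared density $(N/\pi)^2$, the oscillation then has amplitude $2\Gamma(1+2/\beta)^2(2\pi r)^{-4/\beta}$. This agrees with the value found for Sine$_\beta$, $\beta>2$, in [12].
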